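# How far the overall risk minimization bound extends beyond the working set

Claude

*Autonomous unpublished manuscript*

**Summary.** The transductive bound of overall risk minimization allows the candidate labellings to be built from the inputs of all $l$ training and $k$ working patterns. We ask how much of it survives when the learner must classify the whole population, possibly helped by $j$ spare unlabelled patterns. Suppose that the patterns are i.i.d. with binary labels, and that the list of candidates, given at sample size $l+k$ only, contains the true labelling and has annealed entropy at most $H$. For $H\ge1$ and $\delta<1/14$, the best risk that can be guaranteed with confidence $1-\delta$ in the worst case is, up to absolute constants,

$$\min\left\{1,\ \frac{H+\ln(1/\delta)}{l}+\frac1{j+1}\ln\left(1+\frac{(j+1)H}{l\delta}\right)\right\}.$$

Without spare patterns this has order $\min\{1,H/(l\delta)\}$, so no learner retains the logarithmic dependence on confidence. We also give an explicit upper bound for nonzero training error.

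## 1 Introduction

A transductive learner labels a working set that it knows in advance. A semi-supervised learner sees the same data but must return a rule for future inputs. Whether the first task is really easier is a long-standing point of discussion [2, 3].

Decherchi, Gastaldo, Ridella and Zunino [1] put Vapnik's Overall Risk Minimization (ORM) bound in closed form. They attributed its advantage for $k=l$ to the absence of a ghost set, and left as an open problem the construction of semi-supervised bounds by the same machinery. For a class of rules fixed in advance, the inductive bounds already apply. The problem becomes substantial when the candidates depend on the unlabelled data, as in the clustering methods of [4]. ORM permits this dependence at no cost.

We determine, up to constants in the realizable case, how far the bound can be extended in this direction. The main step is an example. For $k=l$ it has only $O(l)$ candidate labellings, one of which is correct, so ORM has working error above $1/8$ with probability $e^{-\Omega(l)}$. Yet every learner given the same data has, for some distribution in the example, risk above $1/8$ with probability $\Omega((\ln l)/l)$. Spare unlabelled patterns repair this loss by acting as a ghost set, and $l$ of them always restore the rate $(H+\ln(1/\delta))/l$.

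Section 2 fixes the setting, Section 3 proves the bounds, and Section 4 evaluates them and compares them with earlier work. Our notation follows [1] where possible:

- $l\ge1$, $k\ge1$ and $j\ge0$ count the training, working and spare patterns; $n=l+k$ and $J=j+1$
- $\nu$ and $\nu_\tau$ are the training and working errors; $\nu_0=(l\nu+k\nu_\tau)/n$
- $N$ is the number of candidate labellings of the $n$ training and working patterns, which form the *complete sample*
- $G=\sup\ln N$ is the growth function; $H$ is an upper bound on the annealed entropy $\ln EN$
- $R(f)=E|f(x)-y|$ is the risk of a rule $f:X\to[0,1]$
- $1-\delta$ is the confidence level

## 2 Overall Risk Minimization and semi-supervised prediction

Patterns $(x,y)$ are drawn independently from a distribution $P$ on $X\times\{0,1\}$. All maps are assumed measurable.

A *structure* $\Phi$ assigns to every $n$ inputs a nonempty set of labellings $\Phi(x_1,\dots,x_n)\subseteq\{0,1\}^n$, whose size is $N$. Permuting the inputs must permute the labellings in the same way. Examples are the equivalence classes of a fixed set of rules, and the labellings constant on the clusters found by a symmetric clustering algorithm.

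We write $\mathcal P(\Phi,H)$ for the set of distributions such that $\ln EN\le H$ and, almost surely, the true labelling of the complete sample belongs to $\Phi$. This is the *realizable* case.

The bound of [1] states that, if $G-\ln\delta>6$, then with probability at least $1-\delta$ all candidates satisfy

$$(\nu_\tau-\nu)^2\le\frac{n^3}{2(lk)^2}\,(G-\ln\delta+2)\left(\nu_0+\frac1n\right).\tag{1}$$

It is a union bound on a fixed complete sample, so it applies to any structure. Our proofs use instead a standard variant in terms of the annealed entropy. By the *ORM rule* we mean the choice of a candidate with least training error, uniformly among ties. Its errors are averaged over this choice.

**Lemma 1.** *If $k\ge l$ and $P\in\mathcal P(\Phi,H)$, the ORM rule satisfies $E\,2^{l\nu_\tau}\le e^H$.*

*Proof.* By symmetry we may draw the complete sample first and then split it at random. A candidate with $m$ errors has $\nu=0$ with probability

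$$\binom km\Big/\binom nm\le(1+l/k)^{-m}\le2^{-lm/k},$$

because $1+t\ge2^t$ on $[0,1]$. Its working error is then $m/k$. Hence the sum of $2^{l\nu_\tau}$ over candidates with $\nu=0$ has expectation at most $EN$. The ORM rule chooses among these candidates. ∎

Thus $\nu_\tau\le(H+\ln(1/\delta))/(l\ln2)$ with probability at least $1-\delta$.

We also need the Chernoff bound. If $Z$ is the mean of $r$ i.i.d. variables in $[0,1]$ with expectation $g>0$, then

$$\Pr\{Z\le g-t\}\le e^{-rt^2/(2g)}\qquad(t\ge0).\tag{2}$$

It holds for sampling without replacement as well [5, Theorems 1 and 4].

A *learner* knows $\Phi$ and all numerical parameters. It receives $l$ labelled patterns and $k+j$ unlabelled inputs, and returns any rule $f:X\to[0,1]$. It may be randomized, and its running time is unrestricted. Let $\varepsilon^*=\varepsilon^*(l,k,j,H,\delta)$ be the infimum of those $\varepsilon$ for which every structure, on every input space, admits a learner with

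$$\Pr\{R(f)>\varepsilon\}\le\delta\qquad\text{for all }P\in\mathcal P(\Phi,H).$$

## 3 Bound derivation

We start with the example. It stores the bits that determine the labels inside the inputs, in the manner of Shamir's secret sharing [6].

**Theorem 3.1.** *(Lower bound). Let $H\ge1$ and $1/l\le\varepsilon\le1/8$. There is a structure $\Phi$ such that, for every learner, some $P\in\mathcal P(\Phi,H)$ gives*

$$\Pr\{R(f)>\varepsilon\}\ge\frac1{14}\min\left\{1,\ \frac{H}{87\,l\varepsilon}\,e^{-8J\varepsilon}\right\}.\tag{3}$$

*This remains true if the learner is told the labels of the spare patterns and, when $k\le l$, those of the working patterns too.*

*Proof.* Note that $l\ge8$. Put $\theta=4\varepsilon\in[4/l,1/2]$ and $s=\lceil k/l\rceil$, so that

$$(s-1)l<k,\qquad \frac n{2l}\le s<\frac nl.\tag{4}$$

Define

$$b_t=\binom nt\theta^t(1-\theta)^{n-t},\qquad a=b_1+\dots+b_s,\qquad M=\lfloor H/a\rfloor.$$

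Since $H/a\ge1$, we have $H/2\le Ma\le H$.

*The distributions.* There are $M$ features. The unknown parameter consists of real polynomials $p_1,\dots,p_M$ of degree at most $s$, where the coefficient of $u^s$ in $p_i$ is a bit $\beta_i\in\{0,1\}$. To draw a pattern, choose a tag $u$ uniformly in $[0,1]$. Independently, choose a set $A$ containing each feature independently with probability $\theta$. Set

$$x=\bigl(u,\ A,\ (p_i(u))_{i\in A}\bigr),\qquad y=\sum_{i\in A}\beta_i\pmod 2.$$

*The structure.* Given $n$ inputs, $\Phi$ lists the labellings produced by the parameters compatible with them. If two tags coincide or no parameter is compatible, it lists only the zero labelling. The true labelling is almost surely listed.

Let $U$ be the number of features that occur between $1$ and $s$ times in the complete sample. A feature occurring more often has its bit determined by interpolation, and an absent feature affects no label. So $N\le2^U$, and

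$$EN\le E2^U=(1+a)^M\le e^H.\tag{5}$$

All our distributions therefore belong to $\mathcal P(\Phi,H)$.

*Hidden features.* Call a feature *hidden* if it occurs in no training or spare pattern and in at most $s-1$ working patterns. Each feature is hidden independently, with probability

$$h\ge\binom k{s-1}\theta^{s-1}(1-\theta)^{n+J-s}.$$

For $1\le t\le s$, (4) gives

$$\frac{b_{t-1}}{b_t}\le\frac{s}{(n-s)\theta}\le\frac1{(l-1)\theta}\le\frac12,$$

so $a\le2b_s$. Consequently

$$\frac ha\ge\frac{(1-\theta)^J}{2\theta}\cdot\frac sn\prod_{t=0}^{s-2}\frac{k-t}{n-1-t}.$$

The product is at least $\exp\{-(s-1)(l-1)/(k-s+2)\}$, which is at least $1/e$ by (4). Using also $s/n\ge1/(2l)$, $Ma\ge H/2$ and $1-\theta\ge e^{-2\theta}$, we obtain

$$Mh\ge\frac{H e^{-8J\varepsilon}}{32e\,l\varepsilon}\ge\frac{H e^{-8J\varepsilon}}{87\,l\varepsilon}.$$

The event $D$ that some feature is hidden thus satisfies

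$$\Pr(D)\ge1-e^{-Mh}\ge\frac12\min\left\{1,\frac{H e^{-8J\varepsilon}}{87\,l\varepsilon}\right\}.\tag{6}$$

*A hidden bit cannot be predicted.* Draw the bits independently and uniformly. Independently draw the vector $\xi$ of all other coefficients with i.i.d. centred Gaussian entries of variance $\sigma^2$. Add a fresh query pattern to the data, and call the list of the $n+J$ pairs $(u,A)$ the *skeleton*. It is independent of the parameter.

On $D$, let $i$ be the first hidden feature. Let $D'$ be the event that $D$ holds and the query contains $i$. Then $\Pr(D'\mid D)=\theta$.

Fix a skeleton in $D'$, the bits other than $\beta_i$, and the learner's random choices. Including the query, at most $s$ patterns contain $i$. Choose a monic polynomial $w$ of degree $s$ that vanishes at their tags. Starting from $\beta_i=0$, the replacement $p_i\mapsto p_i+w$ changes $\beta_i$ to $1$ and translates $\xi$ by a vector $v$ that depends only on the skeleton.

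This replacement preserves every input, including the query. It preserves the training and spare labels, and also the working labels when $s=1$. It reverses the label of the query. The learner's losses on the query under the two parameters therefore add up to $1$.

The laws of $\xi$ and $\xi+v$ are within total variation distance $\|v\|/\sigma$. Given the skeleton, the expected loss on the query is thus at least

$$\tfrac12\bigl(1-\min\{1,\|v\|/\sigma\}\bigr).\tag{7}$$

On $D$, let $R'$ be the contribution to $R(f)$ of the patterns containing $i$, so that $0\le R'\le\theta$. By (7) and dominated convergence, $E[R'\mid D]\ge\theta/2-o(1)$ as $\sigma\to\infty$, uniformly over learners. For large $\sigma$, then,

$$E[R'\mid D]\ge5\theta/14.\tag{8}$$

It follows that

$$\Pr\{R'>\theta/4\mid D\}\ge\frac{5/14-1/4}{1-1/4}=\frac17.$$

Together with (6), this proves (3) on average over the parameter, and hence for at least one parameter. ∎

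The bound (1) uses the growth function, which can be much larger than the annealed entropy. The next theorem shows that, with few spare patterns, the obstruction persists when $N$ is bounded on every sample. Its proof uses a separate sharing for each authorized group of patterns, a device from secret sharing for general access structures [7].

**Theorem 3.2.** *(Bounded growth function). Let $1/l\le\varepsilon\le1/8$, and let $d\ge11$ be an integer with $2^d\ge4\binom{n+J}{n}$. Then Theorem 3.1 holds with $H=d/11$ for a structure that satisfies $N\le2^d$ on every sample. For $j=0$ the binomial condition reads $2^d\ge4(n+1)$.*

*Proof.* Start from the preceding example with $H=d/11$. The *profile* of $n$ patterns is the vector $c=(c_A)$ that counts the patterns with each feature set $A$. It determines $U$. Call it *overloaded* if $U>d$.

For every overloaded $c$ and every $A$ with $c_A>0$, add to the parameter a polynomial $q_{c,A}$ of degree at most $c_A-1$. Writing $\gamma_{c,A}$ for its coefficient of $u^{c_A-1}$, require

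$$\sum_{A:\,c_A>0}\gamma_{c,A}=\sum_{i=1}^M2^i\beta_i\qquad\text{for every overloaded }c.\tag{9}$$

An input with tag $u$ and feature set $A$ now also displays all the values $q_{c,A}(u)$. Define $\Phi$ by compatibility as before.

A sample with distinct tags and overloaded profile $c$ determines all the $q_{c,A}$ by interpolation. It then determines every bit by (9), so $N=1$. Hence $N\le\min\{2^U,2^d\}$ always. Both (5) and (6) are unchanged.

In the prior, solve each equation (9) for one of its coefficients $\gamma_{c,A}$, and include the remaining new coefficients in $\xi$. Let $D''\subseteq D'$ be the event that, in addition, no $n$ of the $n+J$ patterns have an overloaded profile.

Fix a skeleton in $D''$. For each overloaded $c$, some set $A$ is the feature set of fewer than $c_A$ of its patterns. Choose a monic polynomial of degree $c_A-1$ vanishing at their tags, and add $2^i$ times this polynomial to $q_{c,A}$. Combined with $p_i\mapsto p_i+w$, this preserves (9) and all inputs. It again translates $\xi$ by a vector depending only on the skeleton. So (7) holds on $D''$.

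It remains to estimate the probability of $D''$. Condition on $D'$ and on the value of $i$. The occurrences of different features remain independent. Features after $i$ are unconditioned. Those before $i$ are conditioned on not being hidden, an event of probability at least $1-(1-\theta)^l\ge1/2$.

For a fixed set of $n$ patterns, each feature other than $i$ therefore contributes to $U$ with probability at most $2a$. An overload needs at least $d$ such contributions, and so has probability at most

$$\frac{(2Ma)^d}{d!}\le\left(\frac{2e}{11}\right)^d\le2^{-d}.$$

A union bound gives $\Pr(D''\mid D')\ge3/4$. Thus $E[R'\mid D]\ge3\theta/8-o(1)$, which still implies (8) for large $\sigma$. The proof ends as before. ∎

We next describe a learner that matches Theorem 3.1. It inserts the query into the working set, a standard conversion (see [8, Section 4]), and then applies bagging [9] to the unlabelled data.

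For a set $V$ of $k-1$ of the $k+j$ unlabelled patterns, let $f_V(x)$ be the probability that the ORM rule labels $x$ with $1$ when the working set consists of $V$ and $x$. Define

$$\bar f=\operatorname{avg}_V f_V,\qquad \hat f=\mathbf 1\{\bar f\ge1/2\}.$$

The $J$ unlabelled patterns outside $V$ form a ghost set for $f_V$. Put

$$g_V=R(f_V),\qquad Z_V=\frac1J\sum_{t\notin V}|f_V(x_t)-y_t|.$$

Given the training set and the patterns in $V$, the variable $Z_V$ is a mean of $J$ i.i.d. terms with expectation $g_V$. The learner cannot observe it. However, if $\nu_\tau(T)$ is the error of the ORM rule on a working set $T$ of $k$ unlabelled patterns, then

$$\operatorname{avg}_V Z_V=\operatorname{avg}_T\nu_\tau(T).\tag{10}$$

Indeed, both sides average $|f_V(x_t)-y_t|$ over all pairs $(V,t)$ with $t\notin V$.

**Theorem 3.3.** *(Optimal order in the realizable case). Let $H\ge1$ and $0<\delta<1/14$, and set*

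$$\rho=\frac{H+\ln(1/\delta)}l,\qquad\lambda=\frac1J\ln\left(1+\frac{JH}{l\delta}\right).$$

*There is an absolute constant $c_0>0$ such that, for all $l,k\ge1$ and $j\ge0$,*

$$c_0\min\{1,\rho+\lambda\}\le\varepsilon^*\le\min\{1,140(\rho+\lambda)\}.\tag{11}$$

*Proof.* Since $te^{t/2}\le e^t-1\le te^t$ for $t\ge0$, we have

$$\lambda e^{J\lambda/2}\le\frac H{l\delta}\le\lambda e^{J\lambda}.\tag{12}$$

*Upper bound.* Suppose first that $k\ge l$. For $\varepsilon>0$ let $B=\{R(\hat f)>\varepsilon\}$ and $b=\Pr(B)$. We claim that

$$b\le\max\left\{e^{H-l\varepsilon/70},\ \frac{35H}{l\varepsilon}e^{-J\varepsilon/32}\right\}.\tag{13}$$

Assume that $b$ exceeds the first term. Choose $V$ uniformly and independently of the data.

On $B$, the patterns misclassified by $\hat f$ have mass $r>\varepsilon$, and $|\bar f(x)-y|\ge1/2$ on each of them. Their contribution to $g_V$ lies in $[0,r]$ and averages at least $r/2$ over $V$. It therefore exceeds $r/4$ for at least a third of the sets $V$. Hence

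$$\Pr\{g_V>\varepsilon/4\mid B\}\ge1/3.$$

By Lemma 1 and Jensen's inequality, $2^{lE[\nu_\tau(T)\mid B]}\le e^H/b$ for each $T$. So (10) gives

$$E[Z_V\mid B]\le\frac{H+\ln(1/b)}{l\ln2}\le\frac{\varepsilon}{70\ln2}\le\frac\varepsilon{48}.$$

Markov's inequality yields $\Pr\{Z_V>\varepsilon/8\mid B\}\le1/6$. Combining the two conditional estimates and then applying (2),

$$\frac b6\le\Pr\{g_V>\varepsilon/4,\ Z_V\le\varepsilon/8\}\le e^{-J\varepsilon/32}\Pr\{g_V>\varepsilon/4\}.$$

Finally $Eg_V=EZ_V\le H/(l\ln2)$ by (10) and Lemma 1. Another use of Markov's inequality proves (13), as $24/\ln2<35$.

For $\varepsilon=70(\rho+\lambda)$, both terms of (13) are at most $\delta$, the second by (12).

If $k<l$, keep only $\lfloor n/2\rfloor\ge l/2$ labels and treat the other training patterns as working patterns. The structure is unchanged, the previous case applies, and $\rho$ and $\lambda$ at most double. The bound $\varepsilon^*\le1$ is trivial.

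*Lower bound, the term $\rho$.* This is the classical argument of [10]. Take $X=\{0,\dots,d\}$ with $1\le d\le H$, and let $\Phi$ come from the $2^d$ binary rules vanishing at $0$. Give mass $\theta/d$ to each nonzero point and the remaining mass to $0$. Choose the true rule uniformly, so that unlabelled inputs carry no information about it.

With $d=\lfloor H\rfloor$ and $\theta=\min\{1,d/(4l)\}$, each nonzero point is absent from the training set with probability at least $3/4$. The risk on these points is at most $\theta$ and has mean at least $3\theta/8$. It therefore exceeds $\theta/4$ with probability at least $1/6>\delta$.

With $d=1$ and $\theta=\min\{1/2,\ln(1/\delta)/(4l)\}$, the nonzero point is absent with probability at least $\sqrt\delta$. The risk is thus at least $\theta/2$ with probability at least $\sqrt\delta/2>\delta$. The two cases give $\varepsilon^*\ge c_1\min\{1,\rho\}$ for an absolute constant $c_1\in(0,1]$.

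*Lower bound, the term $\lambda$.* Put $\varepsilon=\min\{1/8,\lambda/1300\}$. If $\varepsilon<1/l$, then $\varepsilon\le\min\{1,\rho\}$, so $\varepsilon^*\ge c_1\varepsilon$. Otherwise Theorem 3.1 applies. By (12),

$$\frac{H e^{-8J\varepsilon}}{14\cdot87\,l\varepsilon}>\frac{H e^{-J\lambda/2}}{l\lambda}\ge\delta.$$

Since also $1/14>\delta$, the right side of (3) exceeds $\delta$, and $\varepsilon^*\ge\varepsilon$. The bounds for $\rho$ and $\lambda$ together prove (11). ∎

Identity (10) also gives a semi-supervised counterpart of (1) without realizability. Let $\bar\nu$ be the training error of the ORM rule averaged over all working sets $T$. The learner can compute it.

**Theorem 3.4.** *(Explicit bound). Let $\Phi$ be any structure and $P$ any distribution with $\ln EN\le H$. For $0<\delta<1$ put $L=\ln(2e/\delta)$. With probability at least $1-\delta$,*

$$\sqrt{R(\bar f)}\le\sqrt{\bar\nu}+\frac{l+k}k\sqrt{\frac{2(H+L)}l}+\sqrt{\frac{2L}{j+1}}.\tag{14}$$

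*Proof.* For $z,g\ge0$ define

$$\phi(z,g)=\sup_{t\ge0}\{t(g-z)-t^2g/2\}.$$

This function is jointly convex and equals $(g-z)_+^2/(2g)$ when $g>0$. It satisfies

$$\sqrt g\le\sqrt z+\sqrt{2\phi(z,g)}.\tag{15}$$

By (2), each $Y=J\phi(Z_V,g_V)$ satisfies $\Pr\{Y>t\}\le e^{-t}$ for all real $t$. The same holds for each $Y=l\phi(\nu(T),\nu_0(T))-H$. To see this, apply (2) without replacement to every candidate on the complete sample, take a union bound, and use $EN\le e^H$. Convexity takes care of ties.

Any average $\bar Y$ of variables with this tail bound obeys

$$\Pr\{\bar Y>t\}\le E(\bar Y-t+1)_+\le\operatorname{avg}E(Y-t+1)_+\le e^{1-t},$$

a comparison of the kind used in [11]. Write $\bar\nu_\tau$ and $\bar\nu_0$ for averages over $T$, and note that $R(\bar f)=\operatorname{avg}_Vg_V$. By convexity and (10), with probability at least $1-\delta$,

$$\phi(\bar\nu_\tau,R(\bar f))\le L/J,\qquad\phi(\bar\nu,\bar\nu_0)\le(H+L)/l.$$

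If $\bar\nu_\tau>\bar\nu$, then $\bar\nu_0\le\bar\nu_\tau$ and $\bar\nu_0-\bar\nu=(k/n)(\bar\nu_\tau-\bar\nu)$. Hence $\phi(\bar\nu,\bar\nu_\tau)\le(n/k)^2\phi(\bar\nu,\bar\nu_0)$, and this is trivial if $\bar\nu_\tau\le\bar\nu$. Two applications of (15) give (14). ∎

## 4 Valuation and comparison with earlier bounds

Consider first $k=l\ge8$ and $j=0$, so that the transductive and semi-supervised learners have the same data. Take Theorem 3.2 with $\varepsilon=1/8$ and $d=\max\{11,\lceil\log_2(8l+4)\rceil\}$. There are at most $2^d=O(l)$ candidates. By Lemma 1, the ORM rule satisfies

$$\Pr\{\nu_\tau>1/8\}\le2^{d-l/8}$$

for every distribution in the example. By (3), every learner has, for one of those distributions,

$$\Pr\{R(f)>1/8\}\ge\frac d{4600\,l}.$$

At $\delta=d/(5000\,l)$, the transductive guarantee is $O((\ln l)/l)$, while no semi-supervised guarantee below $1/8$ exists. Revealing all the working labels does not change this.

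If a small training error is allowed, the failure occurs at fixed confidence and with a single candidate. Fix $0<\eta<1/16$ and use Theorem 3.1 with $k=l\ge1/\eta$, $j=0$, $\varepsilon=1/8$ and $H=\eta l$. Keep only the labelling obtained by setting all undetermined bits to zero, so that $G=0$. Since $s=1$, it makes at most $U$ errors. By (5), $\nu+\nu_\tau\le2\eta$ except with probability $(e/4)^{\eta l}$. Yet (3) gives risk above $1/8$ with probability at least $\eta/420$. For fixed $\delta<\eta/420$, therefore, no learner can guarantee $R\le\nu+o(1)$ as $l\to\infty$.

The effect of spare patterns can be read from Theorem 3.3, using $\lambda\le H/l+\ln(1/\delta)/J$. Under its hypotheses, and with each entry truncated at $1$:

| Spare patterns | Order of $\varepsilon^*$ |
|---|---|
| $j=0$ | $H/(l\delta)$ |
| $j<l$, with $\delta\le l^{-2}$ | $H/l+\ln(1/\delta)/(j+1)$ |
| $j\ge l$ | $(H+\ln(1/\delta))/l$ |

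None of these orders depends on $k$. In the worst case, unlabelled patterns improve the confidence only when they are in excess of those the structure requires. The gap is one of confidence at a given sample size, since doubling the amount of data closes it.

For a fixed VC class with $k\ge l$, Tolstikhin and Lopez-Paz [12] showed that realizable transduction and induction have essentially the same minimax rates. Theorems 3.1 and 3.2 show that this equivalence fails for the sample-dependent structures allowed by ORM.

The closest lower bound we know is that of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [13]. They constructed particular one-inclusion graph algorithms for which Markov's inequality is tight, by concentrating rare errors on a few training samples. Our example shares that idea. In their problems, however, other learners attain the optimal logarithmic dependence on $\delta$. In ours the information is missing from the data, so the bound holds for every learner.

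On the positive side, [14, 15] convert leave-one-out guarantees into high-probability bounds by aggregating predictors. Like our proof, they relate risks to held-out losses and control those losses by exchangeability. They use further labelled examples and a guarantee valid over a range of sample sizes. Theorem 3.3 needs only unlabelled additions and a structure at one size, and gives the optimal order for every number of additions. The bounds of [16] for data-dependent classes involve stability, or the complexity of a union of classes over subsamples. Bound (14) needs neither, but applies to the averaged rule only.

## 5 Conclusions

For general sample-dependent structures, no learner can turn the ORM bound into a population bound of the same strength from the same data. In the realizable case, with complexity measured by annealed entropy, (11) gives the best possible replacement up to absolute constants.

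The lower bound is a worst-case construction in very high dimension, and we make no such claim about any particular clustering method. Two questions remain open. When the growth function is bounded, Theorem 3.2 covers only the range $2^d\ge4\binom{n+j+1}{n}$, and better rates may be possible for larger $j$. When the training error is positive, we have not shown that the term of order $\sqrt{\bar\nu L/(j+1)}$ obtained by squaring (14) is necessary.

## References

1. Decherchi, S., Gastaldo, P., Ridella, S., Zunino, R.: Explicit overall risk minimization transductive bound. DIBE, Genoa University
2. Vapnik, V.: Statistical Learning Theory, Chapter 8. Wiley (1998)
3. Chapelle, O., Schölkopf, B., Zien, A.: A discussion of semi-supervised learning and transduction. In: Semi-Supervised Learning. MIT Press (2006)
4. Derbeko, P., El-Yaniv, R., Meir, R.: Explicit learning curves for transduction and application to clustering and compression algorithms. Journal of Artificial Intelligence Research **22** (2004) 117–142
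5. Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association **58** (1963) 13–30
6. Shamir, A.: How to share a secret. Communications of the ACM **22** (1979) 612–613
7. Ito, M., Saito, A., Nishizeki, T.: Secret sharing scheme realizing general access structure. In: IEEE Globecom (1987)
8. Montasser, O., Hanneke, S., Srebro, N.: Transductive robust learning guarantees. arXiv:2110.10602
9. Breiman, L.: Bagging predictors. Machine Learning **24** (1996) 123–140
10. Ehrenfeucht, A., Haussler, D., Kearns, M., Valiant, L.: A general lower bound on the number of examples needed for learning. Information and Computation **82** (1989) 247–261
11. Panchenko, D.: Symmetrization approach to concentration inequalities for empirical processes. Annals of Probability **31** (2003) 2068–2081
12. Tolstikhin, I., Lopez-Paz, D.: Minimax lower bounds for realizable transductive classification. arXiv:1602.03027
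13. Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., Zhivotovskiy, N.: The one-inclusion graph algorithm is not always optimal. arXiv:2212.09270
14. Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., Zhivotovskiy, N.: Optimal PAC bounds without uniform convergence. In: FOCS (2023)
15. Dughmi, S., Kalayci, Y.H., York, G.: Is transductive learning equivalent to PAC learning? arXiv:2405.05190
16. Foster, D.J., Greenberg, S., Kale, S., Luo, H., Mohri, M., Sridharan, K.: Hypothesis set stability and generalization. In: NeurIPS (2019)
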